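# What Is a Mostly Correct Plan Worth? Tight Bounds for Coverage Planning with Expert Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Choo et al. (2025) proposed refining an expert's choice of health facilities by learning-augmented submodular maximization. We study how much any efficient refinement can achieve in a single planning step. Suppose the advice attains at least a $\rho$ fraction of the optimal value and misses at most a $\delta$ fraction of an optimal plan. We give a polynomial-time algorithm, which knows neither parameter, whose expected ratio is arbitrarily close to an explicit function $\alpha(\rho,\delta)$. If $\delta\le 1/4$ or $\rho\ge 3/4$, exceeding $\alpha(\rho,\delta)$ by any constant is NP-hard, even for weighted coverage. For general monotone submodular objectives, it requires exponentially many value queries in these cases and also when $\delta\ge 3/5$. In particular, with no promise on the advice's value, the optimal loss is $(1+o(1))\,\delta\ln(1/\delta)$ as $\delta\to0$. For the remaining parameters we give explicit bounds that need not match.

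## 1 Introduction

A planner who must build $b$ health posts often starts from a list drawn up by local experts. Working with Ethiopia's Ministry of Health, Choo et al. [CTG+25] proposed treating this list as advice. Their algorithm keeps part of the list, completes it greedily, and returns the best completion found. The result is at least as good as the list and is always a $(1-1/e)$-approximation.

This is optimal for perfect advice and for useless advice. It leaves open the case of a list that is mostly right. For example, if 90 of 100 proposed sites belong to an optimal plan, how much of the optimal coverage can be guaranteed? And when is a suboptimal list impossible to improve efficiently? The tightness examples in [CTG+25] concern multi-step planning and do not address these questions.

**Our contributions.** We measure advice by its relative value $\rho$ and its fraction of errors $\delta$, and identify a ratio $\alpha(\rho,\delta)$, defined in Section 2.

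1. In Section 4.1, we attain $\alpha(\rho,\delta)-\varepsilon$ for all parameters. The algorithm also handles district quotas, provided the error bound holds in each district. We show that the algorithm of [CTG+25], with an unfavorable choice of advice subsets, can lose $\Omega(1/\ln(1/\delta))$ where ours loses $O(\delta\ln(1/\delta))$.
2. In Section 4.2, we prove our main result. If $\delta\le1/4$ or $\rho\ge3/4$, achieving $\alpha(\rho,\delta)+\varepsilon$ is NP-hard for weighted coverage with a single district. We also prove an unconditional query lower bound for submodular objectives, which is tight in these cases and for $\delta\ge3/5$.
3. We derive a threshold for refinement. For $\rho\ge3/4$, and assuming $\mathrm{NP}\ne\mathrm{RP}$, a constant improvement over $\rho$ can be guaranteed efficiently if and only if $\rho<1/(1+\delta)$.

We do not determine the optimal ratio when both $1/4<\delta<3/5$ and $\rho<3/4$.

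## 2 Problem formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For $\delta\in(0,1]$, we put $\eta=1-\delta$ and $a=\eta/\delta$.

An instance has a ground set $V=T_1\uplus\dots\uplus T_r$ of sites, divided into districts, and integer quotas $1\le b_q\le|T_q|$ with sum $b$. A set $S$ is *feasible* if $|S\cap T_q|\le b_q$ for every $q$. The objective $f:2^V\to\mathbb R_{\ge0}$ is non-decreasing and submodular, with $f(\emptyset)=0$. The *advice* is a set $A$ with $|A\cap T_q|=b_q$ for every $q$. This is the single-step problem of [CTG+25], and $r=1$ gives a cardinality constraint.

**Definition 1 ($(\rho,\delta)$-advice).** Let $\rho\in[0,1]$ and $\delta\in(0,1]$. We call $A$ a $(\rho,\delta)$-advice if some optimal feasible set $O$ satisfies
$$f(A)\ge\rho f(O)\qquad\text{and}\qquad |(O\setminus A)\cap T_q|\le\delta b_q\quad\text{for all }q\in[r].$$

The errors are adversarial. When $\rho=0$, the few missing sites may carry all of the value.

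Let $y_\delta\in(0,1]$ be the unique solution of $ye^{ay}=1$. Define
$$L_{\rho,\delta}(y)=\rho\,ye^{-y}+(1-\rho)\,e^{-y/\delta},\qquad \alpha(\rho,\delta)=1-\min_{0\le y\le y_\delta}L_{\rho,\delta}(y).\tag{1}$$
Here $y$ represents the fraction of the advice that is replaced, and $L_{\rho,\delta}(y)$ is the resulting loss.

The functions $ye^{-y}$ and $e^{-y/\delta}$ agree at $y_\delta$. We denote their common value by $\ell_\delta$, so $\ell_\delta\le1/e$. Taking $y=0$ and $y=y_\delta$ in (1) gives
$$\alpha(\rho,\delta)\ge\max\{\rho,\,1-\ell_\delta\},\tag{2}$$
with equality for $\rho=0$. In terms of Lambert's function, $\ell_\delta=e^{-W(a)/\eta}$ for $\delta<1$.

**Example 2.** Suppose 90% of the proposed sites belong to an optimal plan. With no further information, the best efficient guarantee is $\alpha(0,0.1)\approx0.845$. If the list also achieves 80% of the optimal coverage, the guarantee is $\alpha(0.8,0.1)\approx0.855$. If it achieves 91%, no constant improvement can be guaranteed.

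## 3 Key concepts and related work

**Submodular maximization.** A function is submodular if the marginal gain $f(S\cup\{v\})-f(S)$ does not increase as $S$ grows. A *weighted coverage* function assigns to a collection of explicitly given sets the weight of their union. Under a cardinality constraint, greedy achieves $1-1/e$ [NWF78]. This is optimal with polynomially many value queries [NW78], and for coverage unless $\mathrm P=\mathrm{NP}$ [Fei98].

**The multilinear extension.** For $x\in[0,1]^V$, let $R(x)$ contain each $v$ independently with probability $x_v$, and let $F(x)=\mathbb E f(R(x))$. We use two known facts.

- $F(\lambda\mathbf 1_A)\ge\lambda f(A)$ for $\lambda\in[0,1]$ [FMV11, Lemma 2.2].
- If $\sum_{v\in T_q}x_v\le b_q$ for all $q$, pipage rounding finds in polynomial time a random feasible set of expected value at least $F(x)$ [CCPV11].

**Large budgets.** Our algorithm adapts the measured continuous greedy method of Feldman, Naor and Schwartz [FNS11]. The idea of running it beyond time 1, using concavity to preserve feasibility, is theirs. Filmus, Schwartz and Smal [FSS24] apply it when $b=c|V|$. They obtain the ratio $1-(1-c)^{1/c}$ and show it is tight for value queries when $1/c$ is an integer. In our problem, only part of the optimum lies in a small known set, and that part interacts with the rest.

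**Hardness techniques.** Our reduction builds on Feige's partition systems [Fei98]. Its preprocessing is a simple form of the concatenation used in fortification [Mos14]. Our query bound uses Vondrák's smoothing argument [Von13], which we reprove in the form needed. The new ingredient is a construction that couples the sites to be dropped with the sites that replace them.

**Learning-augmented algorithms.** The closest result is in [CTG+25, Section 4.1]. For $r=1$, their algorithm takes arbitrary subsets $A_i\subseteq A$ with $|A_i|=i$, completes each greedily, and guarantees
$$\max_i\left\{f(A_i)+\frac{1-1/e}{\lceil |O\setminus A_i|/(b-i)\rceil}\big(f(O\cup A_i)-f(A_i)\big)\right\}.$$
If $f(O)=f(V)$ and $O\not\subseteq A$, this is at most $f(A)+(1-1/e)(f(O)-f(A))$, however few sites are wrong.

Antoniadis et al. [AEPV25] give algorithms and lower bounds for adversarially predicted solutions, with linear objectives and errors measured by weight. Predictions with random errors are studied for graph problems in [CdG+24, ACG+25]. Agarwal and Balkanski [AB24] use predictions to reduce update times in dynamic submodular maximization. We know of no earlier tight tradeoff between advice error and approximation ratio for the problem of Section 2.

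## 4 Algorithmic contributions and lower bounds

We first describe the algorithm and then the lower bounds. The proofs are in the appendices.

### 4.1 Learning-augmented single-step planning

The algorithm starts from a uniform fraction of the advice. At each step, it limits sites outside the advice to a $\delta$ share of its choices. The other choices fall in the small set $A$, where repetitions use less and less budget. The savings let the process run longer.

> **Algorithm 1.** Input: an instance, advice $A$, and $\varepsilon\in(0,1)$.
>
> For each $\delta\in\{k/b_q: q\in[r],\,k\in[b_q]\}$ and each multiple $y$ of $\varepsilon\delta$ in $[0,y_\delta]$:
>
> 1. Set $\xi=ye^{ay}$, $\tau=y/\delta$, $N=\lceil (b+1)b^2/\varepsilon\rceil$, $s=\tau/N$, and $x=(1-\xi)\mathbf 1_A$.
> 2. Repeat $N$ times:
>    - Estimate $g_x(v)=\mathbb E[f(R(x)\cup\{v\})-f(R(x))]$ for every $v$ by sampling.
>    - Among feasible sets $D$ with $|(D\setminus A)\cap T_q|\le\delta b_q$ for all $q$, choose one maximizing the sum of the estimates.
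>    - For each $v\in D$, replace $x_v$ by $1-e^{-s}(1-x_v)$.
> 3. Round $x$ by pipage rounding.
>
> Return the best of $A$ and all rounded sets.

**Theorem 3.** *Algorithm 1 runs in time polynomial in $|V|$ and $1/\varepsilon$, using a value oracle. It returns a feasible set $U$ with $f(U)\ge f(A)$. Whenever $A$ is a $(\rho,\delta)$-advice,*
$$\mathbb E f(U)\ge\big(\alpha(\rho,\delta)-O(\varepsilon)\big)f(O),$$
*where the implied constant is absolute.*

The extension to several districts in [CTG+25] assumes that $f$ is additive across districts. Theorem 3 does not need this assumption.

The next proposition shows that a better analysis of greedy completion, with its subsets left arbitrary, could not give Theorem 3.

**Proposition 4.** *Fix a rational $\delta\in(0,1)$. There are coverage instances with $r=1$, a $(0,\delta)$-advice $A$, and subsets $A_0\subset\dots\subset A_b=A$ on which the algorithm of [CTG+25] has ratio at most*
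$$1-\frac{1-\delta}{1+\ln(1/\delta)}+o(1)\qquad(b\to\infty).$$

### 4.2 Lower bounds

**Theorem 5.** *Fix $\delta\in(0,1)$, $0\le\rho\le w\le1$ and $\varepsilon>0$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm achieves ratio*
$$1-\min_{0\le y\le1}L_{w,\delta}(y)+\varepsilon$$
*on all weighted coverage instances with $r=1$ and $(\rho,\delta)$-advice. The same holds for the expected ratio of randomized algorithms unless $\mathrm{NP}=\mathrm{RP}$.*

In the hard instances, the advice sites serve disjoint populations of equal size, with total weight $w$. The optimum drops $\delta b$ of them. Its $\delta b$ new sites serve all the dropped populations and everyone the advice missed.

An efficient algorithm cannot align these two choices. If it adds $yb$ new sites, they spread their coverage evenly over all the advice populations. It therefore loses $wye^{-y}$ from the sites it drops, and $(1-w)e^{-y/\delta}$ from those the advice missed. The main task in the reduction is to enforce this even spread.

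For general submodular functions we can add a third term, which penalizes discarding most of the advice.

**Theorem 6.** *Fix $\rho\in[0,1]$, $\delta\in(0,1)$ and $\varepsilon>0$, and let $m=\max\{2,1/\eta\}$. Let $w_0,w_1,w_2\ge0$ sum to 1, with $w_0\le1-\rho$, and put*
$$M(y)=w_0e^{-y/\delta}+w_1ye^{-y}+w_2y^m.$$
*Any randomized algorithm with expected ratio at least $1-\min_{[0,1]}M+\varepsilon$ on all instances with $r=1$ and $(\rho,\delta)$-advice makes $2^{\Omega(|V|)}$ value queries in the worst case.*

The lower bounds minimize over $[0,1]$, whereas (1) minimizes over $[0,y_\delta]$. Suitable weights make the two agree.

**Theorem 7 (main result).** *Fix $\rho\in[0,1]$, $\delta\in(0,1)$ and $\varepsilon>0$. Consider instances with $r=1$ and $(\rho,\delta)$-advice.*

1. *If $\delta\le1/4$ or $\rho\ge3/4$, achieving $\alpha(\rho,\delta)+\varepsilon$ for weighted coverage is NP-hard, in the sense of Theorem 5.*
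2. *If $\delta\le1/4$, $\rho\ge3/4$ or $\delta\ge3/5$, achieving $\alpha(\rho,\delta)+\varepsilon$ for monotone submodular functions requires $2^{\Omega(|V|)}$ value queries.*

The following consequences all lie within the ranges of Theorem 7.

**Corollary 8.**

1. *As $\delta\to0$, we have $1-\alpha(0,\delta)=(1+o(1))\,\delta\ln(1/\delta)$.*
2. *For $\rho\ge3/4$, we have $\alpha(\rho,\delta)>\rho$ if and only if $\rho<1/(1+\delta)$.*
3. *As $\eta\to0$, we have $\alpha(0,1-\eta)=1-1/e+\eta^2/(2e)+O(\eta^3)$.*

## 5 Numerical illustration

Table 1 evaluates (1) at points where it is optimal. The last column is the limiting upper bound of Proposition 4.

| $\delta$ | $\alpha(0,\delta)$ | $\alpha(0.8,\delta)$ | $\alpha(0.9,\delta)$ | Greedy completion, unfavorable subsets |
|---|---|---|---|---|
| 0.01 | 0.967 | 0.967 | 0.970 | 0.823 |
| 0.05 | 0.898 | 0.901 | 0.921 | 0.762 |
| 0.10 | 0.845 | 0.855 | 0.901 | 0.727 |
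| 0.25 | 0.753 | 0.800 | 0.900 | 0.686 |

*Table 1: Approximation ratios, rounded to three decimals.*

For a point outside the ranges of Theorem 7, take $(\rho,\delta)=(0,0.4)$, where $\alpha\approx0.702$. With weights $(0.317,0.653,0.030)$, the bound of Theorem 6 evaluates numerically to about $0.704$.

## 6 Conclusion

We determined the best efficient guarantee for refining an expert plan that is at least three-quarters right, by value or by number of sites. In the value oracle model, we also determined it when $\delta\ge3/5$. The region $1/4<\delta<3/5$, $\rho<3/4$ remains open. Our coverage instances are general set systems, so better guarantees may be possible when coverage arises from travel times on a map.

## A Deferred technical details for Section 4.1

**Lemma 9.** *If $\delta'\le\delta$, then $\alpha(\rho,\delta')\ge\alpha(\rho,\delta)$.*

*Proof.* We have $y_{\delta'}\le y_\delta$ and $L_{\rho,\delta'}\le L_{\rho,\delta}$ pointwise, which handles $y\le y_{\delta'}$. For $y\in[y_{\delta'},y_\delta]$ we have $e^{-y/\delta}\ge ye^{-y}$. Hence $L_{\rho,\delta}(y)\ge ye^{-y}\ge\ell_{\delta'}=L_{\rho,\delta'}(y_{\delta'})$. ∎

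**Proof of Theorem 3.** If $f(O)=0$ or $O\subseteq A$, the advice is optimal. Otherwise, scale so that $f(O)=1$. By Lemma 9, we may take $\delta=\max_q|(O\setminus A)\cap T_q|/b_q$, which the algorithm tries.

*Running time.* There are at most $b$ values of $\delta$, each at least $1/b$, and $O(b/\varepsilon)$ values of $y$ for each. The set $D$ is found by sorting within each district. Singletons are feasible, so all marginal gains lie in $[0,1]$. Polynomially many samples therefore make every estimate accurate to $\varepsilon/b$, except with total probability $\varepsilon$. Arithmetic is done to polynomial precision, rounding $x$ down.

*Feasibility.* Fix any iteration of the outer loop and a district $q$. Let $n_v$ count the steps with $v\in D$, and put
$$z=\frac{s}{b_q}\sum_{v\in T_q\setminus A}n_v\le\delta\tau=y.$$
At the end, $x_v=1-\xi e^{-sn_v}$ for $v\in A$, and $x_v\le sn_v$ otherwise. The average of $sn_v$ over $A\cap T_q$ is at most $\tau-z$. Jensen's inequality gives
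$$\frac1{b_q}\sum_{v\in T_q}x_v\le1-\xi e^{-(\tau-z)}+z.$$
Since $\xi\le1$, the right side is non-decreasing for $z\le\tau$. At $z=y$ it equals $1-\xi e^{-ay}+y=1$. Thus pipage rounding applies.

*Value.* One update adds to $R(x)$ each element of $D$ independently with probability $1-e^{-s}$. A given element of $D$ is the only one sampled with probability at least
$$c:=(1-e^{-s})e^{-sb}\ge s-(b+1)s^2.$$
By monotonicity, $F$ increases by at least $c\sum_{v\in D}g_x(v)$. The set $O$ is an allowed choice for $D$. With accurate estimates, submodularity and monotonicity give
$$\sum_{v\in D}g_x(v)\ge\sum_{v\in O}g_x(v)-2\varepsilon\ge1-2\varepsilon-F(x).$$
So each step takes $\Gamma=1-2\varepsilon-F(x)$ to at most $(1-c)\Gamma$.

Initially $\Gamma\le1-(1-\xi)\rho$. Since $\tau\le b$, we have $(1-c)^N\le e^{-\tau+\varepsilon}$. At the end, therefore,
$$\Gamma\le e^{\varepsilon}(1-\rho+\rho\xi)e^{-y/\delta}=e^\varepsilon L_{\rho,\delta}(y).$$
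Finally, $|L'_{\rho,\delta}|\le1/\delta$, so some grid point has loss within $\varepsilon$ of the minimum in (1). ∎

**Proof of Proposition 4.** Let $k=\delta b\ge3$ be an integer. For $j\in[b]$, define the *column*
$$o_j=\{j\}\times\Big(0,\frac1{\max\{j,k\}-2}\Big],$$
weighted by length. For $k\le s\le b$, define the *strip* $d_s=[s]\times(\frac1{s-1},\frac1{s-2}]$. Add $k$ empty sets. This is a weighted coverage instance with finitely many atoms.

The columns form an optimal set $O$, and $f(O)\to1+\ln(1/\delta)$. The advice lists the empty sets followed by $o_b,o_{b-1},\dots,o_{k+1}$, and $A_i$ is its prefix of length $i$. Thus $|O\setminus A|=k$.

Completing $A_i$ takes $n=b-i$ steps. The columns up to $J=\min\{b,n+k\}$ are initially uncovered. Suppose greedy has chosen $d_k,\dots,d_{s-1}$, where $s\le J$. Every column then has marginal gain at most $1/(s-2)$. The strip $d_s$ has the larger gain $s/((s-1)(s-2))$, and later strips have smaller weight. So greedy takes the strips in order.

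If $n+k\le b$, it leaves $J$ columns with uncovered length $1/(J-2)$ each, a loss exceeding 1. Otherwise, it takes every strip and at most $k-1$ columns. The loss is then at least $(b-k+1)/(b-1)>1-\delta$. ∎

## B Deferred technical details for Section 4.2

### B.1 NP-hardness for coverage

A *Label Cover* instance is a biregular bipartite multigraph on $(X,Y)$, with a map $\pi_\omega:\Sigma\to[R]$ for each edge $\omega$. A labeling $\sigma$ gives labels in $\Sigma$ to $X$ and labels in $[R]$ to $Y$. It satisfies $\omega=(u,v)$ if $\pi_\omega(\sigma(u))=\sigma(v)$.

For every $\gamma>0$, there are constant alphabet sizes for which it is NP-hard to distinguish the following cases [ALM+98, Raz98, Fei98]:

- **Yes:** some labeling satisfies every edge.
- **No:** every labeling satisfies at most a $\gamma$ fraction of the edges.

We write $u\sim v$ for the endpoint of a uniformly random edge at $v$.

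**Lemma 10.** *For every fixed integer $t\ge1$, this problem remains NP-hard on instances where every $\varphi:X\to\mathbb R$ satisfies*
$$\operatorname{Var}_v\big[\mathbb E_{u\sim v}\varphi(u)\big]\le\operatorname{Var}_u[\varphi(u)]/t.$$

*Proof.* Replace $X$ by $X^t$ and $\Sigma$ by $\Sigma^t$. For every tuple $\mathbf u$, index $i\in[t]$ and edge $\omega=(u_i,v)$, create an edge $(\mathbf u,v)$ with map $\boldsymbol\sigma\mapsto\pi_\omega(\sigma_i)$. The new graph is biregular, and the Yes case is preserved. Fixing $i$ and the other coordinates of $\mathbf u$ gives a copy of the original instance, so the No case is preserved too.

Let $\varphi:X^t\to\mathbb R$ have mean zero, and put $\varphi_i(u)=\mathbb E[\varphi\mid u_i=u]$. The functions $\varphi_i(u_i)$ are projections of $\varphi$ onto mutually orthogonal subspaces, so $\sum_i\mathbb E\varphi_i^2\le\mathbb E\varphi^2$. The neighborhood average at $v$ is $\mathbb E_i\mathbb E_{u\sim v}\varphi_i(u)$. By Jensen's inequality and biregularity, its mean square is at most $\frac1t\sum_i\mathbb E\varphi_i^2$. ∎

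**Proof of Theorem 5.** By continuity, we may slightly decrease $\delta$ and increase $w$ to make both rational. Choose a positive integer $Q$ with $\delta Q$ integral. We will choose constants $d\ge2$, $K$, $t$ and $\gamma$ at the end. Given an instance from Lemma 10, set
$$b=|X||Y|Q^R,\qquad C=\delta|Y|Q^R,\qquad\text{so that}\qquad C|X|=\delta b.$$

*The universe.* The universe is a finite probability space, and the weight of a point is its probability. A point consists of:

- a kind, which is *shared* with probability $w$ and *private* otherwise;
- a uniform copy $c\in[C]$;
- a uniform triple $(v,p,k)\in Y\times[Q]^R\times[|X|]$;
- $d$ independent uniform edges $\omega_i=(u_i,v)$ at $v$;
- a uniform map $h:[R]\to[d]$.

All choices are independent, except that the edges depend on $v$. The *active labels* of a shared point are $P(p)=\{j:p_j\le\delta Q\}$. For a private point, all of $[R]$ is active.

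*The sets.* The advice set $A_{v,p,k}$ contains all shared points with triple $(v,p,k)$. These are $b$ disjoint sets of weight $w/b$ each.

For $c\in[C]$, $u\in X$ and $\sigma\in\Sigma$, the set $B_{c,u,\sigma}$ contains a point of copy $c$ if, for some $i\in[d]$,
$$u_i=u,\qquad j:=\pi_{\omega_i}(\sigma)\text{ is active},\qquad h(j)=i.$$
The construction has polynomial size.

*Yes case.* Let $\sigma$ satisfy all edges. Select the $\delta b$ sets $B_{c,u,\sigma(u)}$ and the $\eta b$ sets $A_{v,p,k}$ with $\sigma(v)\notin P(p)$.

Consider any point, and let $j=\sigma(v)$. If $j$ is inactive, the point is shared and its advice set was selected. If $j$ is active, let $i=h(j)$. Then $B_{c,u_i,\sigma(u_i)}$ covers the point. So the optimum is 1, and the advice is a $(w,\delta)$-advice.

*No case.* Let $S$ be any feasible selection, omitting $yb$ advice sets. It contains at most $yb$ other sets. For a copy $c$, put $\Lambda(u)=\{\sigma:B_{c,u,\sigma}\in S\}$ and $\lambda_c=\mathbb E_u|\Lambda(u)|$. Then
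$$\mathbb E_c\lambda_c\le y/\delta.\tag{3}$$
We fix $c$ and bound the probability that a point of this copy is uncovered.

First replace every list of size greater than $K$ by the empty list. Each $u_i$ is uniform on $X$, so by Markov's inequality this affects at most a $d\lambda_c/K$ fraction of the copy. For the shortened lists, define
$$\mu_v(j)=\Pr_{\omega=(u,v)}\big[j\in\pi_\omega(\Lambda(u))\big],\qquad\mu_v(P)=\sum_{j\in P}\mu_v(j).$$
Note that $\mu_v([R])\le\mathbb E_{u\sim v}|\Lambda(u)|\le K$.

Give each $u$ a random label from its list, or any label if the list is empty. Give each $v$ a label maximizing $\mu_v$. In expectation, this satisfies at least an $\mathbb E_v\max_j\mu_v(j)/K$ fraction of the edges. Since that fraction is at most $\gamma$,
$$\mathbb E_v\sum_j\mu_v(j)^2\le K\,\mathbb E_v\max_j\mu_v(j)\le K^2\gamma.\tag{4}$$

Next we show that the selected sets are spread evenly. Lemma 10, applied to $|\Lambda(u)|$, gives
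$$\mathbb E_v\big(\mu_v([R])-\lambda_c\big)_+\le K/\sqrt t.\tag{5}$$
The set $P(p)$ contains each label independently with probability $\delta$. For fixed $v$, the variable $\mu_v(P(p))$ therefore has mean $\delta\mu_v([R])$ and variance at most $\sum_j\mu_v(j)^2$. By (4) and (5),
$$\mathbb E_{v,p}\big(\mu_v(P(p))-\delta\lambda_c\big)_+\le K/\sqrt t+K\sqrt\gamma.\tag{6}$$

Now condition on the kind and the triple, and let $P$ be the set of active labels. Let $n_j$ count the indices $i$ with $j\in\pi_{\omega_i}(\Lambda(u_i))$. Given the edges, the probability over $h$ that no listed $B$-set covers the point is
$$\prod_{j\in P}(1-n_j/d).$$
This equals $(1-1/d)^{\sum_{j\in P}n_j}$ unless some $n_j\ge2$, an event of probability at most $d^2\sum_j\mu_v(j)^2$. Put $\theta=(1-1/d)^d\in[1/4,1/e)$. Since $\mathbb En_j=d\mu_v(j)$, Jensen's inequality shows that the point avoids all listed $B$-sets with probability at least
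$$\theta^{\mu_v(P)}-d^2\sum_j\mu_v(j)^2.$$

Coverage by an advice set depends only on the kind and the triple. In every copy, the shared points whose advice set is omitted have probability $wy$. The function $x\mapsto\theta^x$ is decreasing and 2-Lipschitz on $[0,\infty)$. By (4)–(6), the uncovered fraction of copy $c$ is at least
$$wy\,\theta^{\delta\lambda_c}+(1-w)\theta^{\lambda_c}-\frac{d\lambda_c}K-\varepsilon_1,\qquad\varepsilon_1=d^2K^2\gamma+\frac{2K}{\sqrt t}+2K\sqrt\gamma.$$
This expression is convex and decreasing in $\lambda_c$. Averaging over copies and using (3),
$$1-f(S)\ge wy\,\theta^{y}+(1-w)\theta^{y/\delta}-\frac d{\delta K}-\varepsilon_1.$$

As $d\to\infty$, the first two terms converge uniformly to $L_{w,\delta}(y)$. Choose $d$ large, then $K$ large, and finally $t$ large and $\gamma$ small. Every feasible $S$ then has $f(S)\le1-\min_{[0,1]}L_{w,\delta}+\varepsilon/2$.

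An algorithm with the stated ratio exceeds this value in the Yes case, with probability at least $\varepsilon/2$ if it is randomized. No feasible output exceeds it in the No case. Running the algorithm for its polynomial time bound and evaluating its output therefore distinguishes the cases. ∎

### B.2 The query lower bound

**Proof of Theorem 6.** If $\rho=1$, the stated ratio exceeds 1 and there is nothing to prove. Otherwise, by continuity, we may assume that $\delta$ is rational and $w_0<1-\rho$.

Fix a large integer $n\ge3/\delta$, and let $b$ grow with $\delta b$ integral. Let $V=A\uplus B$, with $|A|=b$ and $|B|=n\delta b$. Choose $O_1\subseteq A$ of size $\eta b$ and $O_2\subseteq B$ of size $\delta b$ uniformly at random, and put $O=O_1\cup O_2$.

For a set $S$, let $x(S)=(p,q,s,t)$ list the fractions of $O_1$, $A\setminus O_1$, $O_2$ and $B\setminus O_2$ that are *not* in $S$. The omitted fractions of $A$ and $B$ are
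$$y=\eta p+\delta q,\qquad z=s/n+(1-1/n)t,$$
and these do not depend on $O$.

*The loss function.* Let $H=w_0H_0+w_1H_1+w_2H_2$, where
$$H_0=st^{n-1},\qquad H_1=\eta\,p\,t^{\delta n}+\delta\,q\,s\,t^{\delta n-1},\qquad H_2=\begin{cases}pq^{m-1}&\delta\ge1/2,\\(1-2\delta)p^2+2\delta pq&\delta<1/2.\end{cases}$$
All first and second partial derivatives of $H$ are non-negative in the interior of $[0,1]^4$. Its values at $x(\emptyset)$, $x(O)$ and $x(A)$ are $1$, $0$ and $w_0$.

On the *diagonal*, where $p=q$ and $s=t$, we have
$$H(y,y,z,z)=w_0z^n+w_1yz^{\delta n}+w_2y^m.\tag{7}$$
Direct differentiation shows that on the diagonal each $H_i$ satisfies
$$\partial_pH_i=\eta(\partial_p+\partial_q)H_i,\qquad\partial_sH_i=\tfrac1n(\partial_s+\partial_t)H_i.\tag{8}$$

*Smoothing.* Let $\kappa=\sqrt{(p-q)^2+(s-t)^2}$. For any $\varepsilon'>0$, we construct a $C^2$ function $\widehat H$ with three properties:

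- it is uniformly within $\varepsilon'$ of $H$;
- its first and second partial derivatives are non-negative;
- for some constant $\kappa_0>0$, it depends only on $(y,z)$ when $\kappa\le\kappa_0$.

Obtain $\widetilde H$ from $H$ by evaluating $H_2$ at $(p+\nu,q+\nu)$, for a small $\nu>0$. This function is $C^2$ on the closed cube and retains (8) and the signs of the derivatives. Put $G(p,q,s,t)=\widetilde H(y,y,z,z)$, whose first and second partial derivatives are also non-negative.

By (8), the difference $E=\widetilde H-G$ and its gradient vanish on the diagonal. Taylor's theorem gives $|E|=O(\kappa^2)$ and $\|\nabla E\|=O(\kappa)$. Here and below, implied constants may depend on $\delta,n,\nu$.

For a small $\beta>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that is 0 on some interval $[0,\kappa_0]$, is 1 on $[\beta,\infty)$, and satisfies
$$\kappa|\chi'(\kappa)|+\kappa^2|\chi''(\kappa)|\le\beta.$$
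A smooth step in the variable $\ln\kappa$, stretched over a long enough interval, has these properties.

We have $\|\nabla\kappa\|=O(1)$ and $\|\nabla^2\kappa\|=O(1/\kappa)$. Hence, for every first or second partial derivative $\partial$, the product rule gives
$$\partial\big(G+\chi(\kappa)E\big)=(1-\chi)\,\partial G+\chi\,\partial\widetilde H+O(\beta).$$
All first and second partial derivatives of $(1+y+z)^2$ are bounded below by a positive constant. So for a large enough $C'$, independent of $\beta$, the function
$$\widehat H=G+\chi(\kappa)E+C'\beta(1+y+z)^2$$
has the required signs. Taking $\nu$ and then $\beta$ small gives all three properties.

*The instance.* Define
$$f(S)=\widehat H(1,1,1,1)-\max\big\{\widehat H(x(S)),\,\widehat H(0,1,0,1)\big\}.$$
The signs of the derivatives make $S\mapsto-\widehat H(x(S))$ non-decreasing and submodular, and capping at a constant preserves both properties. The set $O$ attains the cap, so it is optimal. Also $|f(O)-1|\le2\varepsilon'$ and $f(A)\ge1-w_0-2\varepsilon'$. For small $\varepsilon'$, the set $A$ is therefore a $(\rho,\delta)$-advice.

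*Indistinguishability.* Define $f_0$ like $f$, with $(y,y,z,z)$ in place of $x(S)$. It does not depend on $O$. For any fixed $S$, Hoeffding's inequality for sampling without replacement [Hoe63] gives $\Pr[\kappa>\kappa_0]\le2^{-\Omega(b)}$. Outside this event, $f(S)=f_0(S)$.

Fix the algorithm's random bits and run it against $f_0$. Suppose it makes at most $2^{cb}$ queries, for a small enough constant $c>0$. By a union bound, with probability $1-o(1)$ the functions $f$ and $f_0$ agree on all its queries and on its output $S$. In that case it also outputs $S$ when run against $f$, and
$$f(S)\le1-H(y,y,z,z)+2\varepsilon'.$$

Feasibility gives $|S\cap B|\le yb$, so $z\ge1-y/(\delta n)$. By (7), for large $n$ we have $H(y,y,z,z)\ge M(y)-\varepsilon/4$, uniformly in $y$. For small $\varepsilon'$ and large $b$, the expected ratio over the random choice of $O$ is thus less than $1-\min M+\varepsilon$. Some fixed $O$ then defeats the algorithm, and $|V|=\Theta(b)$. ∎

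### B.3 Choosing the weights

Fix $\delta\in(0,1)$, and write $L_w=L_{w,\delta}$ and $\ell=\ell_\delta$.

**Lemma 11.** *If $\delta\le1/4$ or $\rho\ge3/4$, some $w\in[\rho,1]$ satisfies $\min_{[0,1]}L_w\ge1-\alpha(\rho,\delta)$.*

*Proof.* The function
$$D_w(y)=e^yL_w'(y)=w(1-y)-(1-w)e^{-ay}/\delta$$
is concave in $y$. If $D_w(y_0)\ge0$, then on $[y_0,1]$ the function $L_w$ is first non-decreasing and then non-increasing. Hence
$$D_w(y_0)\ge0\quad\Longrightarrow\quad\min_{[y_0,1]}L_w=\min\{L_w(y_0),L_w(1)\}.\tag{9}$$

Put $u=\ln(1/y_\delta)$ and $\tau=y_\delta/\delta$. Then
$$ue^u=a,\qquad\tau=u+e^{-u},\qquad\ell=e^{-\tau}.\tag{10}$$
Moreover, $D_w(y_\delta)=w(1+u)-\tau$, which vanishes at $w^*=\tau/(1+u)<1$.

**Case 1: $\delta\le1/4$.** Here $a\ge3$, so $u>1.04$. Consider
$$\ln\frac{w^*}{e\ell}=\ln\tau+\tau-1-\ln(1+u).$$
At $u=1.04$, this exceeds $0.331+0.393-0.713>0$. For $u\ge1$, its derivative is at least $1-e^{-u}-1/(1+u)>0$. So every $w\ge w^*$ satisfies
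$$L_w(1)\ge w/e>\ell=L_w(y_\delta).$$
By (9), the minimum of $L_w$ on $[0,1]$ is attained in $[0,y_\delta]$. If $\rho\ge w^*$, take $w=\rho$.

Otherwise take $w=w^*$. Since $L_w(1)>L_w(y_\delta)$, the concave function $D_w$ is positive somewhere to the right of its zero $y_\delta$. It is therefore non-positive on $[0,y_\delta]$. So $\min L_w=\ell$, which is at least $1-\alpha(\rho,\delta)$ by (2).

**Case 2: $\rho\ge3/4$ and $\delta>1/4$.** Take $w=\rho$. We have
$$L_\rho(1)\ge\frac3{4e}>\frac14\ge L_\rho(0).\tag{11}$$
By (9), it suffices to find $y_0\le y_\delta$ with $D_\rho(y_0)\ge0$. If $\delta\ge1/3$, take $y_0=0$. Otherwise $2<a<3$, so $0.8<u<1.1$, and
$$w^*=1-\frac{1-e^{-u}}{1+u}<1-\frac{1-e^{-0.8}}{2.1}<\frac34.$$
Then $y_0=y_\delta$ works. ∎

**Lemma 12.** *If $\delta\ge3/5$, there are non-negative weights summing to 1, with $w_0=\ell$, such that $M(y)\ge\ell$ on $[0,1]$.*

*Proof.* Here $m=1/\eta\ge5/2$. Change variables to $\xi=ye^{ay}\in[0,\infty)$, and define $\psi(\xi)=\ell e^{y/\delta}$. Then $\psi(0)=\ell$ and $\psi(1)=1$. With $w_0=\ell$,
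$$e^{y/\delta}\big(M(y)-\ell\big)=\ell+w_1\xi+w_2\xi^m-\psi(\xi)=:\Delta(\xi).$$

Write $v=ay$, so that $a\xi=ve^v$ and $\psi=\ell e^{mv}$. Differentiating twice gives
$$\frac{\psi''(\xi)}{\xi^{m-2}}=\ell a^m m(m-1)\cdot\frac{v+c}{v^{m-2}(1+v)^3},\qquad c=\frac{m-2}{m-1}\ge\frac13.$$
This is positive. It is also strictly decreasing, since $1+v\le3(v+c)$ makes $(v+c)/(1+v)^3$ non-increasing.

Choose $w_1,w_2$ to solve $w_1+w_2=1-\ell$ and $w_1+mw_2=\psi'(1)$. Strict convexity gives $\psi'(1)>1-\ell$, so $w_2>0$. By construction, $\Delta(0)=\Delta(1)=\Delta'(1)=0$.

The function $\Delta''(\xi)/\xi^{m-2}$ is strictly increasing. So for some $\xi_0\in[0,\infty]$, the function $\Delta$ is strictly concave before $\xi_0$ and convex after it. If $\xi_0\ge1$, the double zero at 1 would force $\Delta(0)<0$. Hence $\xi_0<1$.

Convexity now gives $\Delta\ge0$ on $[\xi_0,\infty)$, and concavity then gives $\Delta\ge0$ on $[0,\xi_0]$. Finally, $\Delta'(0)\ge0$ implies $w_1\ge\psi'(0)>0$. ∎

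**Proof of Theorem 7.** If $\delta\le1/4$ or $\rho\ge3/4$, take $w$ from Lemma 11. Apply Theorem 5 with this $w$, and Theorem 6 with weights $(1-w,w,0)$.

If $\delta\ge3/5$, let $\lambda=\min\{1,(1-\rho)/\ell\}$. Take $\lambda$ times the weights of Lemma 12 plus $1-\lambda$ times $(0,1,0)$. Then $w_0\le1-\rho$, and by (2),
$$\min M\ge\lambda\ell=\min\{\ell,1-\rho\}\ge1-\alpha(\rho,\delta).$$
Theorem 6 completes the proof. ∎

**Proof of Corollary 8.** As $\delta\to0$, (10) gives $u\sim\ln(1/\delta)$. Hence $y_\delta=u/a\sim\delta\ln(1/\delta)$, and $\ell=y_\delta e^{-y_\delta}\sim y_\delta$. This proves the first claim.

For the second, $L_\rho'(0)=\rho-(1-\rho)/\delta$ is negative exactly when $\rho<1/(1+\delta)$, and then $\alpha(\rho,\delta)>\rho$. Otherwise, (9) and (11) show that $L_\rho$ is minimized at 0, so $\alpha(\rho,\delta)=\rho$.

For the third, as $\eta\to0$, (10) gives $u=\eta+O(\eta^2)$ and $\tau=1+\eta^2/2+O(\eta^3)$. Substituting into $\alpha(0,\delta)=1-e^{-\tau}$ gives the claim. ∎
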